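# Minimax Tracking of the Full Persistent Mean under Bounded Agent Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dutta, Rajab, Vasconcelos and Anubi showed how a server can identify the persistent agents of an open network and then follow the mean of those that are active. We determine how well it can follow the mean of *all* persistent agents. We assume that the persistent set has been recovered, that agents report exact values at independent Bernoulli times, and that each signal has bounded increments and does not depend on the activity. For $n$ agents with participation rate $p$ and drift bound $\nu$, the minimax steady-state mean-square error is of order $\nu^2(1-p)(1+L)/(np^2)$, where $L=\log\min\{1/p,\sqrt n\}$. As $L\to\infty$, the leading constant is exactly $3/\pi^2$. Both statements extend to every profile of heterogeneous rates and drift bounds, with $L$ replaced by a truncated entropy. The upper bound comes from explicit linear trackers that store two values per agent and need not know the rates. The lower bound holds for all causal trackers.

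## I. Introduction

A server that monitors intermittently available clients holds current values for only some of them. For the others, it holds old values of different ages. This paper asks how accurately the current population mean can be recovered from such data.

The setting is the open client–server network of Dutta et al. [1]. A set $\mathcal X$ of $n$ persistent agents is mixed with transient agents. Agent $i$ reveals its value $x_i(t)$ only when it belongs to the active set $\mathcal A_t$. There are two natural targets:

$$
x^\star(t)=\frac1n\sum_{i\in\mathcal X}x_i(t),\qquad 
x_a^\star(t)=\frac{1}{|\mathcal X\cap\mathcal A_t|}\sum_{i\in\mathcal X\cap\mathcal A_t}x_i(t).\tag{1}
$$

Phase I of [1] recovers $\mathcal X$. Phase II assumes that $x_a^\star$ moves by at most $\nu$ per step, and shows that a filter of gain $\eta$ follows it with limiting mean-square error at most $\nu^2/\eta^2$. The authors call $x^\star$ the ideal target but set it aside as not directly estimable. Once $\mathcal X$ is known, $x_a^\star(t)$ can be computed exactly from the reports at time $t$. The room for improvement therefore lies in $x^\star$.

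Two examples show the difficulty. If the signals are constant but far apart, the active mean fluctuates on the scale of their spread. Averaging every agent's latest report removes this fluctuation. However, if all signals rise by $\nu$ per step and agents report at rate $p$, that average lags by $\nu(1-p)/p$, however large $n$ is.

The closest earlier methods come from federated learning. MIFA [2] averages the latest reports. SAGA [3] and FedVARP [4] remove the lag with an inverse-probability correction, and FedStale [5] interpolates between that correction and the use of fresh reports alone. As a tracker, the corrected rule has error of order $\nu^2/(np^3)$ for small $p$ (Section V). Wang and Ji [6] estimate unknown inverse rates from the gaps between participations, an idea we also use.

In functional data analysis, Cai and Yuan [7] and Kassi and Patilea [8] obtain optimal rates for the mean of discretely sampled random curves. Those rates concern a distributional mean under integrated loss with measurement noise. Our target is the realized mean at the current time, and our reports are exact. Estimating a common trend from pairs of observations of the same unit goes back at least to repeat-sales price indices [9].

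We show that the lag is best corrected by agents that happened to report twice in the recent past. Let $A_1<A_2<A_3$ be the ages of an agent's three latest reports. Our simplest tracker averages, over agents, the quantity

$$
x_i(t-A_1)+\frac12\left(\frac{A_3(A_3-1)}{A_2(A_2+1)}-1\right)\bigl(x_i(t-A_1)-x_i(t-A_2)\bigr).\tag{2}
$$

This rule has no parameters. In steady state it is unbiased for $x_i(t)$, for every Bernoulli rate and every fixed signal with bounded increments.

There are three contributions, all for independent participation, exact reports, and activity-independent signals with bounded increments. First, we construct a family of trackers containing (2) and bound their error. Second, we prove a matching lower bound for all trackers, including nonlinear ones that know the rates. For identical agents, the minimax error is

$$
\left(\frac3{\pi^2}+o(1)\right)\frac{\nu^2}{np^2}\,\log\min\{1/p,\sqrt n\}\tag{3}
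$$

as $p\to0$ and $n\to\infty$ at arbitrary relative speeds. Third, we determine the minimax error up to absolute constants for every $n$ and every heterogeneous profile. We know of no earlier derivation of this rate or its constant.

The lower bound uses the van Trees inequality [10] and Stein's integration by parts [11]. The pairing of the two bounds is guided by the duality between flows and potentials in electrical networks [12].

## II. Problem Formulation and Tracking Algorithm

*Activity model.* As in Phase II of [1], we condition on correct recovery of $\mathcal X=\{1,\dots,n\}$, discard the other agents, and restart the clock. The indicators $s_i(t)$ are Bernoulli$(p_i)$ and independent across agents and times. We take $0<p_i<1$ and write $q_i=1-p_i$. The server receives $i$ and $x_i(t)$ whenever $s_i(t)=1$.

**Assumption 1 (Bounded agent drift).** The signals are deterministic, and $|x_i(t+1)-x_i(t)|\le\nu_i$ for all $i$ and $t$, where $\nu_i>0$.

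The levels and the spread of the signals are unrestricted.

**Remark 1 (Relation to the drift condition of [1]).** With positive probability, $j$ is the only active persistent agent at time $t$ and $i$ is the only one at time $t+1$. For deterministic signals, an almost-sure drift bound $\nu$ on $x_a^\star$ therefore forces $|x_i(t+1)-x_j(t)|\le\nu$ for all $i,j$. Assumption 1 keeps only the case $i=j$. Our upper bounds thus also apply under the condition of [1]. Our lower bound concerns the larger class in Assumption 1.

*Performance measure.* A tracker is a sequence of possibly randomized estimates $\hat x_t$ based on the data through time $t$. Its best achievable worst-case error is

$$
\mathcal R=\inf_{\text{trackers}}\ \sup_{\text{signals}}\ \limsup_{t\to\infty}\ \mathbb E\bigl(\hat x_t-x^\star(t)\bigr)^2.\tag{4}
$$

In [1], the estimate is formed before the reports at time $t$ arrive. Using our $\hat x_{t-1}$ under that convention adds at most $n^{-1}\sum_i\nu_i$ to the root-mean-square error.

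The results are expressed through

$$
\sigma^2=\sum_i\frac{\nu_i^2q_i}{p_i^2},\qquad w_i=\frac{\nu_i^2q_i}{p_i^2\sigma^2},\qquad \lambda_i=\frac{\sqrt{w_i}}{p_i},
$$

$$
L_i=\log\min\{1/p_i,\,w_i^{-1/2}\},\qquad L=\sum_iw_iL_i.\tag{5}
$$

The weights $w_i$ sum to one. If $w_i\ge p_i^2$ for all $i$, then $L$ is half their Shannon entropy. For identical agents, $\sigma^2/n^2=\nu^2q/(np^2)$ and $L=\log\min\{1/p,\sqrt n\}$.

*Tracking layer.* A *kernel* is a continuous function $f:[0,1]\to[0,\infty)$ with $\int_0^1f(z)\log(1/z)\,dz=1$. For integers $0\le a<b$, set

$$
T(a,b)=\int_a^{a+1}\!\!\int_b^\infty\frac{f(u/v)}{v^2}\,dv\,du,\qquad J(a,b)=T(a,b)-T(a,b+1).
$$

Substituting $u=zv$ gives, for every $k\ge1$,

$$
\sum_{a<k}T(a,k)=\int_0^1f(z)\int_k^{k/z}\frac{dv}{v}\,dz=1.\tag{6}
$$

**Algorithm 1: Age-Weighted Extrapolation**

*Inputs:* a kernel $f$, an integer $M\ge1$, and integer cutoffs $h_i\ge1$. At time $t$:

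1. For each agent $i$, let $0\le A_1<A_2<\cdots$ be the ages of its reports. If there are fewer than $M+2$ reports, let $\hat y_i$ be the latest value, or zero if there is none.
2. Otherwise, put $G=A_{M+2}-A_2$ and compute
$$U_1=\frac{G-M}{M},\qquad U_2=\frac{G(G-M)}{M(M+1)},$$
$$K=\mathbf 1\{A_2\ge h_i\}\bigl(U_2J(A_1,A_2)+U_1T(A_1,A_2+1)\bigr),$$
$$\hat y_i=x_i(t-A_1)+K\bigl(x_i(t-A_1)-x_i(t-A_2)\bigr).$$
3. Output $\hat x_t=n^{-1}\sum_i\hat y_i$.

The server stores two values and $M+2$ timestamps per agent. The choice $f\equiv1$, $M=1$, $h_i=1$ gives $T(a,b)=1/b$ and reduces to (2).

*Problem statement.* We seek upper and lower bounds on $\mathcal R$ that agree uniformly over $n$, $(p_i)$ and $(\nu_i)$. Throughout, $\|\cdot\|$ is the $L^2$ norm of a random variable and $\log_+=\max\{\log,0\}$. Constants $C$ may change from line to line and depend only on their subscripts.

## III. Upper Bound: Age-Weighted Extrapolation

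Extend the activity to negative times, with $x_i(t)=x_i(0)$ for $t<0$. Algorithm 1 agrees with its infinite-history version outside an event whose probability is exponentially small in $t$. For fixed signals, its error is bounded by a polynomial in $t$, uniformly in the cutoffs. It therefore suffices to analyze the infinite-history version.

### A. The Agent Level

Fix an agent and drop its index. Write $y(a)=x(t-a)$ and $d(k)=y(k-1)-y(k)$. For $0\le a<b$,

$$\Pr(A_1=a,A_2=b)=p^2q^{b-1}.$$

The variable $G$ is independent of $(A_1,A_2)$ and is a sum of $M$ independent geometric variables. Its rising factorial moments are

$$\mathbb E[G(G+1)\cdots(G+r-1)]=M(M+1)\cdots(M+r-1)/p^r.$$

With $\kappa=(M+2)(M+3)/(M(M+1))$, these give

$$
\mathbb EU_1=\frac qp,\qquad \mathbb EU_2=\frac q{p^2},\qquad \mathbb EU_1^2\le\frac{2q}{p^2},\qquad \mathbb EU_2^2\le\frac{\kappa q}{p^4}.\tag{7}
$$

For the last bound, use $G^2(G-M)^2\le G(G+1)(G+2)\,[(G+3)-(M+3)]$.

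**Lemma 1 (Cancellation of the lag).** We have $|\mathbb E\hat y-y(0)|\le\nu q(h-1)$. In particular, $\hat y$ is unbiased when $h=1$.

*Proof.* The error is

$$
\hat y-y(0)=\sum_{k\ge1}d(k)\bigl(K\mathbf 1\{A_1<k\le A_2\}-\mathbf 1\{k\le A_1\}\bigr).\tag{8}
$$

For $b\ge h$, (7) yields

$$
\mathbb E[K;A_1=a,A_2=b]=q^bT(a,b)-q^{b+1}T(a,b+1).
$$

Let $m=\max\{k,h\}$ and sum over $a<k$ and $b\ge m$. The sum over $b$ telescopes, so the expected coefficient of $d(k)$ in (8) is

$$q^m\sum_{a<k}T(a,m)-q^k.$$

By (6), this vanishes for $k\ge h$ and lies in $[-q^k,0]$ for $k<h$. ∎

**Lemma 2 (Cost of the correction).** Let $E_b=b\sum_{a<b}J(a,b)^2(b-a)^2$ and $\bar f=\max f$. Then

$$
\|\hat y-y(0)\|\le\frac{\nu\sqrt q}{p}\left[\sqrt2+\sqrt{\tfrac23}\,\bar f+\Bigl(\kappa\sum_{b\ge h}\frac{q^{b-1}E_b}{b}\Bigr)^{1/2}\right].\tag{9}
$$

Moreover, $E_b\le\bar f^2/3$, and $E_b\to\mathcal E(f):=\int_0^1f(z)^2(1-z)^2dz$ as $b\to\infty$.

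*Proof.* By (8), the absolute error is at most $\nu(A_1+K(A_2-A_1))$. Apply Minkowski's inequality to $A_1$ and to the two terms of $K(A_2-A_1)$.

First, $\mathbb EA_1^2=q(1+q)/p^2\le2q/p^2$. Next, $T(a,b+1)\le\bar f/(b+1)$ and $\sum_{a<b}(b-a)^2\le b(b+1)^2/3$. By (7), the term containing $U_1$ therefore has second moment at most

$$\frac{2q\bar f^2}{3}\sum_{b\ge1}bq^{b-1}=\frac{2q\bar f^2}{3p^2}.$$

The term containing $U_2$ has second moment at most $(\kappa q/p^2)\sum_{b\ge h}q^{b-1}E_b/b$. This proves (9).

The bound on $E_b$ follows from $J(a,b)\le\bar f/(b(b+1))$. Uniform continuity gives $b(b+1)J(a,b)=f(a/b)+o(1)$, uniformly in $a$. Hence $E_b$ is a Riemann sum for $\mathcal E(f)$, up to $o(1)$. ∎

### B. The Network Level

The constant in both bounds comes from the function $g(z)=\log(1/z)/(1-z)$. It is the average of $1/s$ over $[z,1]$, so it is decreasing. It also satisfies

$$
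g(z)\le1+\log(1/z),\qquad \int_0^1g^2=\sum_{m\ge1}m\int_0^1z^{m-1}\log^2z\,dz=\frac{\pi^2}3.\tag{10}
$$

**Theorem 1 (Achievable error).** Under the activity model and Assumption 1, the following statements hold.

1. The parameter-free tracker (2) satisfies
$$\limsup_{t\to\infty}\mathbb E(\hat x_t-x^\star(t))^2\le\frac{14}{n^2}\sum_i\frac{\nu_i^2\log(1/p_i)}{p_i^2}.$$
2. For each $\varepsilon>0$ there are $f$, $M$ and $C_\varepsilon$, depending only on $\varepsilon$, such that Algorithm 1 with any integer cutoffs $h_i\in[\lambda_i,\lambda_i+1]$ satisfies
$$\limsup_{t\to\infty}\mathbb E(\hat x_t-x^\star(t))^2\le\frac{\sigma^2}{n^2}\left[\Bigl(\frac3{\pi^2}+\varepsilon\Bigr)L+C_\varepsilon\right].\tag{11}$$
3. Bound (11) is also attained by a server that knows the ratios of the $\nu_i$ but none of the $p_i$.

*Proof.* The agents' errors $e_i=\hat y_i-x_i(t)$ are independent, so

$$
n^2\,\mathbb E(\hat x_t-x^\star(t))^2\le\Bigl(\sum_i|\mathbb Ee_i|\Bigr)^2+\sum_i\|e_i\|^2.\tag{12}
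$$

For statement 1, the biases vanish, $\kappa=6$ and $E_b\le1/3$. In (9), use $\sum_{b\ge1}q^b/b=\log(1/p)$ and $q\le\log(1/p)$. The resulting constant is $(2\sqrt2+\sqrt{2/3})^2<14$.

For statement 2, let $f_*(z)=3g(z)/(\pi^2(1-z))$. By (10), it has the normalization of a kernel, and $\mathcal E(f_*)=3/\pi^2$. It tends to infinity at both endpoints, so truncating it at a large height and renormalizing gives a kernel. By monotone convergence, and because $\kappa\to1$ as $M\to\infty$, we can choose $f$ and $M$ with $\kappa\mathcal E(f)<3/\pi^2+\varepsilon/2$.

Splitting the sum at $1/p_i$ gives

$$\sum_{b\ge h_i}\frac{q_i^{b-1}}b\le\log_+\frac1{p_ih_i}+2\le L_i+2.$$

Also, $\kappa E_b\le3/\pi^2+\varepsilon/2$ for all but finitely many $b$. Squaring (9) and absorbing the cross term yields

$$\|e_i\|^2\le\sigma^2w_i\bigl[(3/\pi^2+\varepsilon)L_i+C_\varepsilon\bigr].$$

Lemma 1 gives $|\mathbb Ee_i|\le\nu_iq_i\lambda_i\le\sigma w_i$. Substituting in (12) proves (11).

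For statement 3, estimate each $p_i$ by its activity frequency during $[0,t/2]$, with one success and one failure added. Compute $\hat\lambda_i$ from these estimates and use $h_i=\lceil\hat\lambda_i\rceil$. By Hoeffding's inequality and continuity, the following holds outside an exponentially unlikely event: every cutoff lies in $[\lambda_i,\lambda_i+1]$, and every agent reports at least $M+2$ times after $t/2$. Those reports are independent of the cutoffs, so statement 2 applies conditionally on the cutoffs. The exceptional event contributes $o(1)$, by the polynomial bound on the error. ∎

**Remark 2 (Interpretation).** For $b$ well below $1/p$, about $np^2b^2$ agents have two reports at ages of order $b$. They measure the mean change over that range of ages with variance of order $\nu^2/(np^2)$, which does not depend on $b$. The logarithm counts the dyadic ranges that must be joined. The cutoff omits ranges so short that ignoring their drift costs less than estimating it.

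## IV. Lower Bound: Multi-Scale Hidden Drift

We first build a random signal for one agent, together with a perturbation of its law that shifts its current value but is hard to detect. We then perturb all agents with one common parameter.

### A. The Agent Level

Given finitely many nonzero increments $d(k)$, put $y(a)=\sum_{k>a}d(k)$. Let $\mathcal O$ consist of an independent Bernoulli$(p)$ activity pattern on the ages $a\ge0$, together with the values $y(a)$ at the active ages.

**Proposition 1 (A nearly invisible perturbation).** For each $\varepsilon>0$ there is a constant $D_\varepsilon>0$ with the following property. For every $p\in(0,1)$ and integer $h\ge1$, there are centered random increments $|d(k)|\le1$, vanishing for $k>1/p$, and a centered variable $V$, jointly independent of the activity, such that $\Phi:=\mathbb E[Vy(0)]\ge0$ and

$$
y(0)^2\le\frac{2q}{p^2},\qquad |V|\le\frac{D_\varepsilon}h,\qquad\Bigl|\Phi-\log_+\frac1{ph}\Bigr|\le2,\tag{13}
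$$

$$
\bigl\|\mathbb E[V\mid\mathcal O]\bigr\|^2\le p^2\left[\Bigl(\frac{\pi^2}3+\varepsilon\Bigr)\Phi+D_\varepsilon\right].\tag{14}
$$

*Proof.* If $2h>1/p$, take $d=0$ and $V=0$. Otherwise $p\le1/2$. Put $H_j=2^jh$, let $r\ge1$ be the largest index with $H_r\le1/p$, and write $H=H_r$.

**Step 1: The signal.** For $\alpha>0$, let $P_\alpha$ have density proportional to $(1-z^2)^{\alpha-1}$ on $(-1,1)$. Define

$$\tau_\alpha(z)=\frac{2\alpha+1}{2\alpha}(1-z^2),\qquad \ell_\alpha(z)=\frac{2(\alpha-1)z}{1-z^2}.$$

If $Z\sim P_\alpha$, then $\mathbb EZ^2=1/(2\alpha+1)$ and $\mathbb E\tau_\alpha(Z)=1$. For polynomials $F$, integration by parts gives

$$
\mathbb E[(2\alpha+1)ZF(Z)]=\mathbb E[\tau_\alpha(Z)F'(Z)],\qquad 
\mathbb E[\ell_\alpha(Z)F(Z)]=\mathbb EF'(Z).\tag{15}
$$

The first identity holds for all $\alpha>0$. We use the second only for $\alpha>2$, where also $\|\ell_\alpha(Z)\|<\infty$.

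Fix $\gamma\in(0,1/3)$ and an integer $\Lambda\ge1$. Divide the integers in $(h,H]$ into *blocks* $B_j=(H_{j-1},H_j]$, and assign block $j$ to *group* $m(j)=\lceil j/\Lambda\rceil$. Draw independent variables $S_m\sim P_\gamma$ for the groups and $Z_j\sim P_{1/\gamma}$ for the blocks. Set

$$d(k)=(1-\gamma)S_{m(j)}+\frac{\gamma H_{j-1}}kZ_j\qquad(k\in B_j),$$

and $d(k)=0$ elsewhere. Then $|d(k)|\le1$ and $y(0)^2\le H^2\le2q/p^2$. Finally, let

$$V=\sum_{j=1}^rV_j,\qquad V_j=\frac{(2/\gamma+1)\,Z_j\,\tau_\gamma(S_{m(j)})}{\gamma H_{j-1}}.$$

Each $V_j$ is centered and $|V_j|\le C_\gamma/H_j$. Hence $|V|\le C_\gamma/h$.

**Step 2: Equivalent perturbations.** Say that a square-integrable variable $W$ has *velocity* $v$, a random function of age, if

$$\mathbb E[WF(y)]=\mathbb E\sum_av(a)\,\partial_aF(y)$$

for every polynomial $F$ in $y(0),\dots,y(H)$. Velocities add. Suppose that $V$ and $V'$ have velocities that agree on a set of ages. Since $y$ is bounded, polynomials are dense in $L^2$ of its law. Thus $V$ and $V'$ have the same conditional expectation given the values at those ages, and its norm is at most $\|V'\|$.

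Applying (15) in one coordinate at a time gives three building blocks.

(i) The variable $V_j$ has velocity $\sum_{k\in B_j,\,k>a}\mu_k$, where

$$\mu_k=\tau_{1/\gamma}(Z_j)\,\tau_\gamma(S_{m(j)})/k\qquad(k\in B_j).$$

Here $0\le\mu_k\le C_\gamma/k$ and $\mathbb E\mu_k=1/k$.

(ii) Let $\omega$ be a bounded function of the variables other than $Z_l$. Then

$$W_l(\omega)=\frac{\omega\,\ell_{1/\gamma}(Z_l)}{\gamma H_{l-1}\sum_{k\in B_l}1/k}$$

has velocity $\omega$ at ages $a\le H_{l-1}$ and zero at ages $a\ge H_l$. Since $\sum_{k\in B_l}1/k\ge1/2$, its norm is at most $C_\gamma\sup|\omega|/H_l$.

(iii) Let $\xi$ be a bounded function of the variables other than $S_m$. Then

$$Q_m(\xi)=\frac{(2\gamma+1)S_m\,\xi}{1-\gamma}$$

has velocity $\xi\,\tau_\gamma(S_m)N_m(a)$, where $N_m(a)$ counts the integers $k>a$ in group $m$. Its norm is at most $\sqrt{1+2\gamma}\,\sup|\xi|/(1-\gamma)$.

Taking $F=y(0)$ in (i) gives $\Phi=\sum_{h<k\le H}1/k$. Thus $\log(1/(4ph))\le\Phi\le\log(1/(ph))$, which completes (13). Also $\Phi\ge r/2$.

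**Step 3: A fixed activity pattern.** Let $a\le b\le c$ be the ages $A_1,A_2,A_3$ clipped to $[h,H]$. The signal is constant on $[0,h]$ and zero from $H$ onward. The observed values are therefore $y(a)$, $y(b)$, and values at ages at least $c$. Let $I$ be the norm of the conditional expectation of $V$ given these values.

We first show that, for every pattern,

$$
I\le C_\gamma\frac{1+\log(b/a)}b.\tag{16}
$$

Let $l$ be the largest index with $H_l\le b$, so that $H_l>b/2$. If $l=0$, use $|V|\le C_\gamma/h$. Otherwise take

$$V'=\sum_{j\ge l}V_j+W_l(\omega),\qquad\omega=\sum_{a<k\le H_{l-1}}\mu_k,$$

where an empty sum is zero. The velocities of $V'$ and $V$ agree at $a$ and at all ages at least $H_l$. Since $|\omega|\le C_\gamma\log(b/a)$, (16) follows.

Next, suppose that $c\ge2^{\Lambda+2}b$ and that $(a,b]$ is empty or lies in one group $m$. We claim that

$$
I\le\beta_\gamma\,\mathbf 1\{a<b\}\frac{g(a/b)}b+C_{\gamma,\Lambda}\frac{1+\log(c/a)}c,\qquad 
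\beta_\gamma=\frac{(1+\gamma/2)\sqrt{1+2\gamma}}{1-\gamma}.\tag{17}
$$

Now let $l$ be the largest index with $H_l\le c$. Then $H_{l-1}>c/4\ge2^\Lambda b$. If $a<b$, group $m$ ends before $2^\Lambda b$. Writing $j(k)$ for the block containing $k$, set

$$\xi=\frac1{b-a}\sum_{a<k\le b}\frac{\tau_{1/\gamma}(Z_{j(k)})}{k},\qquad 
\omega=\sum_{b<k\le H_{l-1}}\mu_k-\xi\,\tau_\gamma(S_m)N_m(b).$$

If $a=b$, use $\xi=0$. Take

$$V'=\sum_{j\ge l}V_j+Q_m(\xi)+W_l(\omega).$$

At ages at least $H_l$, the last two terms have zero velocity, so $V'$ matches $V$. At age $b$, they match by the definition of $\omega$. From age $b$ to age $a$, the velocity of $V'$ increases by

$$\xi\,\tau_\gamma(S_m)(b-a)=\sum_{a<k\le b}\mu_k,$$

so they also match at $a$. For $a<b$ we have $0\le\xi\le(1+\gamma/2)g(a/b)/b$ and $N_m(b)\le2^\Lambda b$. By (10), $|\omega|\le C_{\gamma,\Lambda}(1+\log(c/a))$ in either case. The norm bounds of Step 2 now give (17).

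**Step 4: Averaging over patterns.** Put $A'=\max\{A_1,1\}$. Call the numbers $H_{m\Lambda}<H$, $m\ge1$, *boundaries*. There are at most $2\Phi/\Lambda$ of them. Define

$$I_1=\mathbf 1\{h<A_2\le H\}\frac{g(A'/A_2)}{A_2},$$

$$I_2=\mathbf 1\{(A_1,A_2)\text{ contains a boundary}\}\frac{1+\log(A_2/A')}{A_2},$$

$$I_3=\bigl(1+\log(A_3/A')\bigr)\Bigl(\frac1{A_3}+\frac1H\Bigr).$$

Then

$$I\le\beta_\gamma I_1+C_\gamma I_2+C_{\gamma,\Lambda}I_3.\tag{18}$$

Indeed, clipping gives $(1+\log(c/a))/c\le I_3$. If $c<2^{\Lambda+2}b$, then (16) is at most $C_{\gamma,\Lambda}I_3$. Otherwise, either $a=b$ and (17) applies, or $h<b=A_2<H$ and $a\ge A'$. In the latter case, use (16) if $(a,b)$ contains a boundary and (17) if it does not.

Each value of $(A_1,A_2)$ has probability at most $p^2$. Since $g$ is decreasing, (10) gives

$$\mathbb EI_1^2\le p^2\sum_{h<v\le H}\frac{g(1/v)^2+v\pi^2/3}{v^2}\le p^2\Bigl(\frac{\pi^2}3\Phi+C\Bigr).$$

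For integers $1\le e\le v$, comparison with an integral gives

$$
\sum_{0\le u<e}\Bigl(1+\log\frac v{\max\{u,1\}}\Bigr)^2\le C\,e\Bigl(1+\log\frac ve\Bigr)^2.\tag{19}
$$

A boundary $e$ therefore contributes at most $Cp^2\sum_{v>e}e\,v^{-2}(1+\log(v/e))^2\le Cp^2$ to $\mathbb EI_2^2$. Hence $\mathbb EI_2^2\le Cp^2\Phi/\Lambda$.

Given $A_3=z$, the pair $(A_1,A_2)$ is uniform, so each value of $A_1$ has probability at most $2/z$. By (19) with $e=v=z$, we get $\mathbb E[(1+\log(A_3/A'))^2\mid A_3]\le C$. Moreover, $1/H<2p$ and

$$\mathbb EA_3^{-2}=\sum_{z\ge2}z^{-2}\binom z2p^3q^{z-2}\le\frac{p^2}2.$$

Thus $\mathbb EI_3^2\le Cp^2$. Applying Minkowski's inequality to (18) gives

$$\bigl\|\mathbb E[V\mid\mathcal O]\bigr\|\le p\left[\Bigl(\frac{\pi\beta_\gamma}{\sqrt3}+\frac{C_\gamma}{\sqrt\Lambda}\Bigr)\sqrt\Phi+C_{\gamma,\Lambda}\right].$$

Since $\beta_\gamma\to1$ as $\gamma\to0$, choose $\gamma$ small and then $\Lambda$ large. Squaring and absorbing the cross term proves (14). ∎

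**Remark 3 (Interpretation).** The group slopes $S_m$ lie mostly near $\pm1$, so they use almost all of the permitted drift. The small terms $Z_j$ prevent a third report from exposing the perturbation. To leading order, the server learns only from the slope between the two latest reports, which is the slope that Algorithm 1 uses.

### B. The Network Level

**Theorem 2 (Minimax error).** Under the activity model and Assumption 1, for each $\varepsilon>0$ there is $C_\varepsilon$ such that, for all $n$, $(p_i)$ and $(\nu_i)$,

$$
\max\left\{\frac18,\ \Bigl(\frac3{\pi^2}-\varepsilon\Bigr)L-C_\varepsilon\right\}\le\frac{n^2\mathcal R}{\sigma^2}\le\Bigl(\frac3{\pi^2}+\varepsilon\Bigr)L+C_\varepsilon.
$$

The lower bound holds even if the server knows every $p_i$ and $\nu_i$. In particular, $\mathcal R$ is within absolute constant factors of $\sigma^2(1+L)/n^2$, and

$$\mathcal R=\Bigl(\frac3{\pi^2}+o(1)\Bigr)\frac{\sigma^2L}{n^2}\qquad\text{uniformly as }L\to\infty.$$

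*Proof.* The upper bound is Theorem 1. For the lower bound, we first reduce to a finite horizon.

Let $|d_i(k)|\le1$, $1\le k\le H$, be random increments independent of the activity, and put $y_i(a)=\sum_{k>a}d_i(k)$. Suppose that every estimator of

$$\Psi=\sum_i\nu_iy_i(0)$$

from the observations $\mathcal O_1,\dots,\mathcal O_n$ has mean-square error at least $B$. We claim that $\mathcal R\ge B/n^2$.

Fix a tracker and admissible signals up to a time $t_0$. Continue them by

$$x_i(t_0+H-a)=x_i(t_0)+\nu_iy_i(a),\qquad0\le a\le H.$$

The data through $t_0$ are independent of the continuation and act only as a random seed. Hence some realization of the increments gives mean-square error at least $B/n^2$ at time $t_0+H$. Fix that realization and repeat. By causality, later extensions do not change earlier errors. The resulting deterministic signals have error at least $B/n^2$ infinitely often, which proves the claim.

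For the bound $1/8$, let $k_i=\lceil1/(2p_i)\rceil$. Give each agent an independent uniform sign, and let $d_i(k)$ equal that sign for $k\le k_i$ and zero otherwise. With probability $q_i^{k_i}\ge q_i/2$, agent $i$ is silent at ages $0,\dots,k_i-1$. The conditional variance of $y_i(0)$ is then $k_i^2$. Conditional variances add across agents, so we may take

$$B=\sum_i\frac{\nu_i^2q_i}{8p_i^2}=\frac{\sigma^2}8.$$

For the logarithmic bound, take $\varepsilon<1/2$. Apply Proposition 1 independently to each agent, with $h_i=\lceil\lambda_i\rceil$, to obtain $d_i$, $V_i$ and $\Phi_i$. Since $e^{-L_i}\le p_ih_i\le2e^{-L_i}$, the average $\bar\Phi=\sum_iw_i\Phi_i$ satisfies $|\bar\Phi-L|\le3$.

Let $\delta=\varepsilon/D_\varepsilon$, and draw $\theta$ from the density $\delta^{-1}\cos^2(\pi\theta/(2\delta))$ on $[-\delta,\delta]$. Given $\theta$, keep the agents independent and multiply the law of agent $i$ by

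$$1+\theta\lambda_iV_i.$$

This is a probability density, because $\mathbb EV_i=0$ and $|\theta\lambda_iV_i|\le\varepsilon$. The increments remain bounded by one and independent of the activity.

Relative to $\theta=0$, the observation $\mathcal O_i$ has density $1+\theta\lambda_i\bar V_i$, where $\bar V_i=\mathbb E_0[V_i\mid\mathcal O_i]$. By (14) and $\lambda_i^2p_i^2=w_i$, the total Fisher information is

$$\sum_i\mathbb E_0\frac{\lambda_i^2\bar V_i^2}{1+\theta\lambda_i\bar V_i}\le\rho\bar\Phi+\frac{D_\varepsilon}{1-\varepsilon},\qquad\rho=\frac{\pi^2/3+\varepsilon}{1-\varepsilon}.$$

We use the van Trees inequality [10] in the following form. Suppose that the prior density is absolutely continuous on a compact interval, vanishes at its endpoints, and has Fisher information $\mathcal I_0$. Suppose also that the likelihood is absolutely continuous in $\theta$, with a centered score and Fisher information at most $\mathcal I$. Then every estimator satisfies $\mathbb E(\hat\theta-\theta)^2\ge1/(\mathcal I+\mathcal I_0)$.

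Our likelihood is a positive polynomial in $\theta$ with bounded coefficients, and $\mathcal I_0=\pi^2/\delta^2$. Therefore

$$\|\hat\theta-\theta\|\ge(\rho\bar\Phi+C_\varepsilon)^{-1/2}.$$

Since $\nu_i/p_i\ge\sigma\sqrt{w_i}$, we have

$$\mathbb E[\Psi\mid\theta]=\theta\Gamma,\qquad\Gamma=\sum_i\nu_i\lambda_i\Phi_i\ge\sigma\bar\Phi.$$

Conditional independence and (13) give $\operatorname{Var}(\Psi\mid\theta)\le2\sigma^2$. For $L>3$ and any estimator $\hat\Psi$, set $\hat\theta=\hat\Psi/\Gamma$. The triangle inequality yields

$$\|\hat\Psi-\Psi\|\ge\sigma\left(\frac{\bar\Phi}{\sqrt{\rho\bar\Phi+C_\varepsilon}}-\sqrt2\right).$$

As $L\to\infty$, the right side is $(1+o(1))\,\sigma\sqrt{L/\rho}$, uniformly over profiles. Since $\rho\to\pi^2/3$ as $\varepsilon\to0$, this proves the required bound for all large $L$ after renaming $\varepsilon$. Smaller values of $L$ are absorbed in $C_\varepsilon$. ∎

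**Remark 4 (Scope).** The order of $\mathcal R$ is determined for every profile. The constant $3/\pi^2$ applies as $L\to\infty$, which requires many agents with small rates. Independence across agents is essential: if all agents share one activity process and one signal, the case $n=1$ gives error at least $\nu^2q/(8p^2)$ for every $n$. Signals that react to past activity, such as gradients along an optimization path, are not covered.

## V. Comparison with Existing Trackers

Consider $n\ge2$ agents with common $p$ and $\nu$. The errors of the earlier rules can be computed directly.

For the filter of [1], take one constant signal equal to $z$ and all others equal to zero. Its steady-state error for $x^\star$ is a positive multiple of $z^2$, and $z$ is arbitrary. For the latest-value average, a common ramp produces bias $\nu q/p$.

The SAGA/FedVARP rule with known $p$ has per-agent error

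$$\bigl(s_i(t)/p-1\bigr)\bigl(x_i(t)-x_i(t-A)\bigr),$$

where $A\ge1$ is the age of the last report before time $t$. The two factors are independent. The first is centered with variance $q/p$. The second has second moment at most $\nu^2(1+q)/p^2$, with equality on a ramp.

| Tracker | Worst-case steady-state mean-square error for $x^\star$ |
|---|---|
| Filter of [1], any constant gain | $\infty$ |
| Latest-value average [2] | at least $\nu^2q^2/p^2$ |
| SAGA/FedVARP correction [3]–[5], known $p$ | $\nu^2q(1+q)/(np^3)$ |
| Rule (2), unknown $p$ | at most $14\nu^2\log(1/p)/(np^2)$ |
| Minimax value, as $L\to\infty$ | $(3/\pi^2+o(1))\,\nu^2L/(np^2)$ |

By Theorem 2, the inverse-probability correction has the optimal order when $p$ is bounded away from zero. For small $p$, it loses a factor of order $1/(p(1+L))$. Rule (2) has the optimal order whenever $np^2\ge1$.

For example, let $p=n^{-1/2}$. The latest-value average has error of order $\nu^2n$, and the corrected rule has error of order $\nu^2\sqrt n$. The minimax error is $(3/(2\pi^2)+o(1))\,\nu^2\log n$.

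## VI. Conclusion

After the persistent set is recovered, the full persistent mean can be tracked without any bound on the spread of the signals. Under independent Bernoulli participation, exact reports and bounded activity-independent drift, we determined the minimax error up to absolute constants for every profile. As $L\to\infty$, the leading constant is $3/\pi^2$. In that limit, nonlinear processing, storing more than two values per agent, and knowing the rates bring no first-order improvement.
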